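# A Short Proof of the Embedding Theorem for Mixtures of Heavy-Tailed Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of clustering samples from a mixture of product distributions whose coordinates are symmetric but may have no finite moments. Chaudhuri and Rao [CR08a] solved it in polynomial time by a random embedding into the Hamming cube. Their main theorem says that distributions with distant medians are mapped to distributions with distant centers. Its proof analyzes two kinds of random bits, one for small separation and one for large.

We give a short proof of this theorem for the same embedding. A single elementary lemma shows that the bits designed for large separation work at every separation, and one Chernoff bound completes the argument. The proof needs a bound only on the $\frac12$-radius of each coordinate, instead of the $\frac34$-radius.

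## 1 Introduction

A mixture on $\mathbf{R}^n$ consists of distributions $D_1,\ldots,D_T$ and weights $w_1,\ldots,w_T$, and each of its samples comes from $D_i$ with probability $w_i$. A learner sees the samples and has to group them by source. For light-tailed distributions with well-separated centers, spectral projection does this. With heavy tails, the means and covariances on which it relies may not exist.

For symmetric product distributions, Chaudhuri and Rao [CR08a] overcome this by replacing each real coordinate with a block of random bits. Their main theorem (Theorem 1 of their paper) states that separation between medians becomes separation between the centers of the embedded distributions. Existing spectral algorithms then apply.

Their embedding cuts the line into equal cells at a random offset and labels the cells in two ways: alternately, which gives a *parity bit*, and by coin tosses, which gives a *grid bit*. Their proof has three parts:

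- an analysis of parity bits for nearby medians, through integrals of infinite alternating sums (their Theorem 4 and Lemmas 5–8);
- an analysis of grid bits for distant medians (their Theorem 9);
- concentration in each coordinate (their Lemma 10), followed by a division of the coordinates into three classes.

We replace the first two parts by one lemma about grid bits, and the third by Jensen's inequality and one Chernoff bound. The parity bits, which account for most of the original proof, are never examined. The whole proof is in Section 4, and the Chernoff bound is the only result it quotes.

### Our Techniques

The probability that a grid bit differs at two points is a truncated multiple of the distance between them. So a grid bit distinguishes two distributions whenever they have different expected truncated distances to some reference point.

The medians themselves are poor reference points. If a distribution has equal atoms at $m\pm R$, its expected distance to $z$ is the same for all $z\in[m-R,m+R]$. We use instead the two points at distance $R$ *outside* the two medians. Adding the two resulting inequalities leaves one term for each distribution, so their shapes never have to be compared. In each term, after a reflection, the central mass contributes positively and only one of the two tails can contribute negatively. The central mass outweighs that tail.

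## 2 Related Work

### Heavy-Tailed Mixtures

The problem is due to Dasgupta, Hopcroft, Kleinberg and Sandler [DHKS05], who gave exponential-time algorithms under a bound on the $\frac12$-radius and an assumption that densities decrease away from the median. They classify a sample by comparing its $L_1$ distances to medians. Our comparison of truncated distances to two points is in the same spirit.

The closest work is [CR08a], which contains the only earlier proof of the embedding theorem that we know. The embedding is theirs. So are the plan of bounding an expected gap and then concentrating, and the use of symmetry to handle distributions of different shapes.

Later work treats related problems. Kalavasis, Kothari, Li and Zampetakis [KKLZ26] learn mixtures of translates of a distribution whose characteristic function decays slowly. Novikov, Steurer and Tiegel [NST23] robustly estimate the location of a single symmetric distribution without moments.

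### Random Grids and Spectral Methods

Equation (2) below is a standard fact about shifted grids. It underlies the random binning features of Rahimi and Recht [RR07], and the step from cells to random bits appears in Charikar [Cha02]. Comparing two distributions through a kernel evaluated at reference points is familiar from two-sample testing [GBR+12]. Randomly labelled grids, decoded relative to a reference point, also occur in one-bit mean estimation [Mia26].

The spectral step in Section 5 is the usual low-rank argument, as in [McS01, AM05].

## 3 A Summary of our Results

We first fix the definitions. Throughout, $n,T\ge2$ and $R>0$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

**Distributions.** Each $D_i$ is a product distribution on $\mathbf{R}^n$. For every coordinate $f$, its marginal $D_i^f$ has two properties:

1. It is symmetric about its median $m_i^f$.
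2. Its $\frac12$-radius is at most $R$, that is, it gives mass at least $\frac12$ to $[m_i^f-R,\,m_i^f+R]$.

The hypothesis of [CR08a] has $\frac34$ in place of $\frac12$, and so implies ours. We write $m_i=(m_i^1,\ldots,m_i^n)$.

**Effective Distance.** As in [CR08a], separation is measured by
$$d_R(x,y)=\Big(\sum_{f=1}^n\min(R,|x^f-y^f|)^2\Big)^{1/2}.$$

**Grid Bits and Parity Bits.** Let $\rho$ be uniform on $[0,8R)$, let $r$ be uniform on $[0,26R)$, and let $(\varepsilon_l)_{l\in\mathbf Z}$ be fair bits, all independent. A grid bit $\phi$ and a parity bit $\psi$ are the random functions
$$\phi(x)=\varepsilon_{\lfloor (x-\rho)/(8R)\rfloor},\qquad \psi(x)=\lfloor (x-r)/(26R)\rfloor \bmod 2 .$$
A label $\varepsilon_l$ needs to be drawn only when a sample lands in its cell.

**The Embedding.** The map $\Phi:\mathbf{R}^n\to\{0,1\}^{2nq}$ of [CR08a] is drawn in $q$ independent rounds. Round $k$ supplies a grid bit $\phi_{f,k}$ and a parity bit $\psi_{f,k}$ for every coordinate $f$. The $f$-th block of $\Phi(x)$ is
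$$\big(\phi_{f,1}(x^f),\ldots,\phi_{f,q}(x^f),\ \psi_{f,1}(x^f),\ldots,\psi_{f,q}(x^f)\big).$$
Within a round, the coordinates may share their random functions or draw them independently. Our proof covers both conventions. For a fixed $\Phi$, the center of the embedded $D_i$ is $\tilde\mu_i=\mathbf E_{x\sim D_i}[\Phi(x)]$.

### 3.1 Our Results

**Theorem 1** *Let $D_1,\ldots,D_T$ be product distributions with properties 1 and 2, and let $q\ge\sqrt n\log(nT^2)$. With probability at least $1-\frac1n$ over $\Phi$, every pair $i,j$ with $d_R(m_i,m_j)\ge1024R$ satisfies*
$$\|\tilde\mu_i-\tilde\mu_j\|\ \ge\ \frac{\sqrt q}{256}\cdot\frac{d_R(m_i,m_j)}{R}.$$
*Moreover, for every fixed $\Phi$ and every $i$, the $n$ blocks of $\Phi(x)$ are independent when $x\sim D_i$.*

Chaudhuri and Rao take $q=4\sqrt n\,T\log n\log T$, which we round up. This value is allowed: since $\log n$ and $\log T$ exceed $\frac12$,
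$$4T\log n\log T\ge8\log n\log T\ge2\log n+2\log T.$$
For this $q$, the conclusion gives
$$\|\tilde\mu_i-\tilde\mu_j\|\ \ge\ \frac1{128}\,n^{1/4}T^{1/2}(\log n\log T)^{1/2}\,\frac{d_R(m_i,m_j)}{R}.$$
This is their Theorem 1, with its two unspecified constants equal to $c_1=1024$ and $c_2=\frac1{128}$.

They deduce two clustering theorems by combining this result with the algorithms of [AM05, KSV05] and [CR08b]. Since the embedding is the same, those deductions are unaffected, and we do not repeat them. Instead we record a by-product of our proof: for clustering, one bit per coordinate is enough.

**Theorem 2** *There is an absolute constant $c_3$ such that the following holds. Consider a mixture of product distributions with properties 1 and 2, and smallest weight $w_{\min}$. Let $0<\delta<1$ and $s\ge c_3(n+w_{\min}^{-1}\log(T/\delta))$. Suppose that for all $i\ne j$,*
$$d_R(m_i,m_j)\ge c_3R\Big(w_i^{-1/2}+w_j^{-1/2}+\sqrt{T\log(sT/\delta)}\Big).$$
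*Then the polynomial-time Algorithm* GRID-SVD *of Section 5 partitions $3s$ samples by source with probability at least $1-\delta$.*

### 3.2 Discussions

**Constants.** We have not optimized them. The threshold $1024$ can be lowered to any $c_1>0$ by multiplying the lower bound on $q$ by $1024/c_1$. When the coordinates draw their bits independently, inequality (5) below shows that any fixed $c_1>0$ works with no change in $q$, once $n$ exceeds a constant depending on $c_1$.

**Cell Widths.** The widths $8R$ and $26R$ are those used in the algorithms of [CR08a]. The second plays no role in our proof. For grid cells of width $L>8R$, apply Theorem 1 with $L/8$ in place of $R$. As $d_{L/8}\ge d_R$, the constants change by a factor of $L/(8R)$.

**Clustering.** The SVD-based theorem of [CR08a] uses $\tilde O(n^{3/2}T/w_{\min})$ samples, and its separation condition has $\log(nT/\delta)$ where Theorem 2 has $\log(sT/\delta)$. The conditions agree up to a constant when $s$ is polynomial in $nT/\delta$. Our dependence on $s$ comes from requiring every sample to be classified correctly.

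## 4 Separating Distributions on the Hamming Cube

This section proves Theorem 1. We use the Chernoff bound in the following form. If $Z$ is a sum of independent $[0,1]$-valued random variables and $\mathbf E[Z]\ge\nu\ge0$, then
$$\Pr[Z<\nu/2]\le e^{-\nu/8}.\tag{1}$$

### 4.1 Embedding a Single Coordinate

**Lemma 3** *Let $X$ and $Y$ be real random variables with properties 1 and 2, and with medians $m$ and $m+\Delta$, where $\Delta\ge0$. For a grid bit $\phi$, let $g=\mathbf E_X[\phi(X)]-\mathbf E_Y[\phi(Y)]$. Then*
$$\mathbf E_\phi|g|\ \ge\ \frac{\min(R,\Delta)}{128R}.$$

**Proof:** Two points $x,z$ lie in different cells with probability $\min(1,\frac{|x-z|}{8R})$, and different cells get different labels with probability $\frac12$. Hence
$$\Pr_\phi[\phi(x)\ne\phi(z)]=h(x-z),\qquad\text{where } h(t)=\tfrac12\min\Big(1,\frac{|t|}{8R}\Big).\tag{2}$$

For fixed $\phi$ and $z$, the difference $\Pr_X[\phi(X)\ne\phi(z)]-\Pr_Y[\phi(Y)\ne\phi(z)]$ equals $g$ if $\phi(z)=0$, and $-g$ otherwise. Averaging over $\phi$ gives
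$$\mathbf E_\phi|g|\ \ge\ \big|\mathbf E[h(X-z)]-\mathbf E[h(Y-z)]\big|\qquad\text{for every }z.$$
Apply this at $a=m-R$ and at $b=m+\Delta+R$, and add:
$$2\,\mathbf E_\phi|g|\ \ge\ \mathbf E[h(b-X)-h(X-a)]+\mathbf E[h(Y-a)-h(b-Y)].\tag{3}$$

In the first term put $W=X-a$. This variable is symmetric about $R$, so $b-X=(2R-W)+\Delta$ has the same law as $W+\Delta$. The term therefore equals $\mathbf E[h(W+\Delta)-h(W)]$. Now
$$h(w+\Delta)-h(w)\ \ge\ \begin{cases}\frac34h(\Delta)&\text{if }0\le w\le2R,\\[2pt] 0&\text{if }w>2R,\\[2pt] -h(\Delta)&\text{if }w<0.\end{cases}$$
In the first case the difference is exactly $\frac12\min(1-\frac{w}{8R},\frac{\Delta}{8R})$. The second case holds because $h$ is nondecreasing on $[0,\infty)$, and the third is the triangle inequality for (2).

The first case has probability at least $\frac12$. The other two are equally likely by symmetry, so the third has probability at most $\frac14$. The term is thus at least $(\frac38-\frac14)h(\Delta)=h(\Delta)/8$.

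The same argument with $W=b-Y$ bounds the second term of (3). So $\mathbf E_\phi|g|\ge h(\Delta)/8=\min(8R,\Delta)/(128R)$. □

### 4.2 Combining the Coordinates

**Proof:** (Of Theorem 1) Fix $i,j$ and put $\kappa=d_R(m_i,m_j)/(128R)$. Let $G_k\in[-1,1]^n$ be the part of $\tilde\mu_i-\tilde\mu_j$ that comes from the grid bits of round $k$. By Jensen's inequality and Lemma 3,
$$\mathbf E\|G_k\|\ \ge\ \Big(\sum_f\big(\mathbf E|G_k^f|\big)^2\Big)^{1/2}\ \ge\ \kappa.\tag{4}$$

The $q$ variables $\|G_k\|/\sqrt n$ are independent and lie in $[0,1]$. By (1), we have $\sum_k\|G_k\|\ge q\kappa/2$, except with probability at most $\exp(-q\kappa/(8\sqrt n))$. When this holds, Cauchy–Schwarz gives
$$\|\tilde\mu_i-\tilde\mu_j\|\ \ge\ \Big(\sum_k\|G_k\|^2\Big)^{1/2}\ \ge\ \frac1{\sqrt q}\sum_k\|G_k\|\ \ge\ \frac{\sqrt q\,\kappa}2,$$
which is the claimed bound.

If $d_R(m_i,m_j)\ge1024R$, then $\kappa\ge8$, and the failure probability is at most $e^{-q/\sqrt n}\le1/(nT^2)$. A union bound over the pairs proves the first assertion. The second holds because block $f$ of $\Phi(x)$ depends only on $x^f$, and $D_i$ is a product distribution. □

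## 5 Applications: Learning Mixtures

This section proves Theorem 2 and is not needed for Theorem 1.

Suppose that all $nq$ grid bits are drawn independently. Then $\sum_{f,k}(G_k^f)^2$ is a sum of independent $[0,1]$-valued variables, and by (4) its mean is at least $q\kappa^2$. So (1) gives
$$\Pr\Big[\sum_k\|G_k\|^2<q\kappa^2/2\Big]\le e^{-q\kappa^2/8}.\tag{5}$$
This bound does not involve $n$, and at the separation needed for clustering it is already useful for $q=1$. In that case, once the parity bits are dropped, each $D_i$ is mapped to a product distribution on $\{0,1\}^n$.

> **GRID-SVD**
>
> 1. Draw independent grid bits $\phi_1,\ldots,\phi_n$. Replace each sample $x$ by $\tilde x=(\phi_1(x^1),\ldots,\phi_n(x^n))$. Set $\tau=\sqrt{T\log(sT/\delta)}$.
> 2. Split the samples by index into three groups of size $s$.
> 3. For each group, let $A$ be the $s\times n$ matrix of its embedded samples, and let $P$ project onto the top $\min(T,n)$ right singular vectors of $A$. Join two samples $x,y$ outside the group if $\|P(\tilde x-\tilde y)\|\le2\tau$.
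> 4. Output the connected components.

The analysis uses two standard facts.

- If $s\ge n$ and an $s\times n$ matrix $N$ has independent mean-zero entries in $[-1,1]$, then $\Pr[\|N\|>C\sqrt s]\le2e^{-s}$ for an absolute constant $C$ [Ver18, Theorem 4.4.5].
- If $y$ has independent coordinates in $[0,1]$ and $v$ is a unit vector, then $\Pr[|\langle v,y-\mathbf Ey\rangle|>u]\le2e^{-2u^2}$ for all $u>0$ (Hoeffding's inequality).

**Proof:** (Of Theorem 2) Let $\mu_i=\mathbf E_{x\sim D_i}[\tilde x]$. For each group write $A=M+N$, where each row of $M$ is the center $\mu_i$ of that row's source. Given the grid bits and the sources, the entries of $N$ are independent with mean zero. Consider four events.

(a) For all $i\ne j$, $\|\mu_i-\mu_j\|\ge\frac{c_3}{256}(w_i^{-1/2}+w_j^{-1/2}+\tau)$. By (5) with $q=1$, this fails with probability at most $T^2\exp(-(c_3\tau/128)^2/8)$.

(b) Each group has at least $w_is/2$ samples from each $D_i$. By (1), this fails with probability at most $3Te^{-w_{\min}s/8}$.

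(c) Each group has $\|N\|\le C\sqrt s$. This fails with probability at most $6e^{-s}$.

(d) For each group and each sample $x$ outside it, $\|P(\tilde x-\mu_i)\|\le\tau$, where $D_i$ is the source of $x$. Given the grid bits, $P$ is independent of $x$. By Hoeffding's inequality along an orthonormal basis of the range of $P$, this fails with probability at most $12sTe^{-2\tau^2/T}$.

For large $c_3$, each of the four bounds is at most $\delta/4$. Assume that all four events hold, and fix a group. Since $M$ has rank at most $T$ and $AP$ is a best approximation to $A$ of rank at most $T$, we have $\|A(I-P)\|\le\|N\|$. Therefore
$$\sqrt{w_is/2}\;\|(I-P)\mu_i\|\le\|M(I-P)\|\le2\|N\|\le2C\sqrt s,$$
and so $\|(I-P)\mu_i\|\le3Cw_i^{-1/2}$.

After projection, two samples outside the group with the same source are within $2\tau$ of each other. Two with different sources $D_i,D_j$ are at distance at least
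$$\|\mu_i-\mu_j\|-3C(w_i^{-1/2}+w_j^{-1/2})-2\tau,$$
which exceeds $2\tau$ when $c_3>256\max(3C,4)$. For every pair of samples, some group contains neither. Hence two samples are joined exactly when they have the same source. □
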